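# Scaling of the localization transition in random Laplacian matrices near the percolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Laplacian matrices on Erdős–Rényi graphs of mean degree $c$. The edge weights are independent and Gaussian, or more generally have a Lipschitz density that is positive on the whole line and $O(k^{-2})$ at infinity. We prove that the giant component has an extended and a localized phase for every $c>1$, and that the transition takes place at eigenvalues of order $(c-1)^3$ as $c\downarrow1$. On the infinite limiting tree the spectrum is purely absolutely continuous for $|\lambda|<a_-(c-1)^3$ and pure point for $|\lambda|>a_+(c-1)^3$, with constants that are uniform for bounded $c$. For large finite matrices, the inverse participation ratio of a typical eigenvector of the giant component vanishes in the first region and stays of order one in the second. In both regions its cavity expression is exact after integration over the eigenvalue. The band between the two regions is left open.

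## I. Introduction

Weighted Laplacians describe diffusion and vibrations in disordered networks. With weights of both signs, they also serve as models for the instantaneous normal modes of liquids [1, 2]. The basic question is which eigenvectors are extended and which are localized.

On a sparse random graph this question leads to the self-consistent equations of Abou-Chacra, Anderson and Thouless [3]. After the work of Biroli and Monasson [4], Metz, Neri and Bollé [5] used these equations to compute the inverse participation ratio (IPR) of random Laplacians. For Gaussian weights and mean degree $c=20$ they found, numerically, extended states around zero and localized tails. They conjectured that their cavity expression for the IPR is exact. This raises two further questions: for which $c$ does the extended region exist, and how does it disappear?

Rigorous results are available for other operators. Aizenman and Warzel [6] gave nearly complementary criteria for the two phases of the Anderson model on regular trees. Mobility edges have been located for Lévy matrices [7], and for the Anderson model on trees and random regular graphs of large degree [8]. The adjacency operator of a Poisson Galton–Watson tree has absolutely continuous spectrum when $c$ is large [9]. Its *averaged* spectral measure has an absolutely continuous part for all $c>1$ [10], but this does not imply extended states. In fact Becker and Oltman [11] proved that slightly supercritical percolation on a regular tree has no absolutely continuous spectrum, in line with the prediction that quantum percolation sets in later than classical percolation [12].

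We show that for Gaussian Laplacians the two thresholds coincide, and we determine the critical exponent. Extended states exist for every $c>1$, and the region they occupy has width of order $(c-1)^3$. We prove both bounds, on the infinite tree and for the eigenvectors of finite matrices. We also prove the conjecture of [5] for the giant component, in integrated form, outside a band of that width. We know of no earlier proof of the order of a mobility edge near a percolation threshold.

The scale $(c-1)^3$ is the one suggested by the scaling theory of vibrations on percolation clusters [13]. The idea that a conservation law can obstruct localization is also known in physics [14]. Our proof uses the resonance mechanism of [6], the integral operators of Kunz and Souillard [15], and the fractional moment method [16, 17]. Two ingredients are specific to this problem. One is a sum rule, coming from current conservation, that makes real solutions of the cavity equations unstable. The other is a lower bound on the disorder generated by the finite branches of a nearly critical tree.

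Section II defines the ensemble and the cavity equations. Section III states the results and Section IV concludes. The proofs are in Appendices A–D.

## II. The general setting

### A. The ensemble and its observables

Join each pair of $N$ vertices independently with probability $c/N$. For an edge $e=\{x,y\}$ put $b_e=\delta_x-\delta_y$, and let

$$L=\sum_e K_e\,b_eb_e^{T}. \tag{1}$$

The weights $K_e$ are independent with density $p$. We always assume:

**(H)** *The density $p$ is Lipschitz and strictly positive on $\mathbb R$, and $k^2p(k)$ is bounded.*

Every Gaussian density satisfies (H). The Gaussian ensemble of [5] is $-L/\sqrt c$ with standard normal weights.

We fix $c_1>1$ and take $1<c\le c_1$. Constants $C,\kappa>0$ may change from line to line, and depend only on $p$ and $c_1$ unless stated otherwise. By (H), the variable $r=1/K$ has density at most $C/(1+r^2)$, and for $u>0$

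$$\mathbb P(|r|>u)\le C/u,\qquad |\mathbb E[r;|r|\le u]|\le C,\qquad \mathbb E[r^2;|r|\le u]\le Cu. \tag{2}$$

Moreover $\mathbb P(|r|>u)\ge\kappa/u$ for $u\ge1$.

Let $\mathcal C_N$ be the largest component, and let $(\lambda_j,\psi_j)$ be an orthonormal system of real eigenpairs of $L$ restricted to $\mathcal C_N$. With $d$ the graph distance, the IPR and the extent of a unit vector are

$$Y(\psi)=\sum_y\psi(y)^4,\qquad \xi(\psi)=\min_x\sum_y\big(1+d(x,y)\big)|\psi(y)|.$$

Hölder's inequality gives $Y\ge\xi^{-2}$. We write $G(z)=(L-z)^{-1}$ with $z=\lambda-i\eta$, and $\mu_x$ for the spectral measure of $\delta_x$.

### B. The cavity equations as an electrical network

Seen from a uniform vertex $o$, the graph converges locally to the Galton–Watson tree $\mathbb T$ with Poisson($c$) offspring. Jointly, the event $o\in\mathcal C_N$ converges to the survival event $|\mathbb T|=\infty$ [18]. The operator (1) is essentially self-adjoint on $\mathbb T$ (Appendix A). Hence the spectral measures near the root, and the Green functions at $\eta>0$, converge in law [19].

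For a vertex $v$, consider the Laplacian of the subtree rooted at $v$, and let $A_v$ be the reciprocal of its diagonal Green function at $v$. Let $r_v$ be the inverse weight of the edge above $v$. The cavity equations of [5] become

$$A_v=-z+\sum_{w\text{ child of }v}B_w,\qquad \frac1{B_w}=r_w+\frac1{A_w}. \tag{3}$$

These are the rules for admittances in parallel and in series. On voltage–current pairs they are represented by the matrices

$$\mathsf R(r)(\psi,I)=(\psi+rI,\,I),\qquad \mathsf S(s)(\psi,I)=(\psi,\,I+s\psi).$$

We write $g\cdot A$ for the ratio of current to voltage in $g(1,A)$. If $r$ is real and $\operatorname{Im}s\ge0$, neither matrix decreases the power $\operatorname{Im}(I\bar\psi)$.

The group $SL_2(\mathbb R)$ acts unitarily on $L^2(\mathbb R)$ by

$$\langle f,V_g\varphi\rangle=\int\varphi(u)\,\frac{f(\psi'/I')}{|I'|}\,du,\qquad(\psi',I')=g(u,1). \tag{4}$$

Let $\tau_s$ be translation by $s$, and let $Uf(u)=|u|^{-1}f(1/u)$. Then $V_{\mathsf R(r)}=\tau_r$ and $V_{\mathsf S(s)}=U\tau_sU$. For a real random variable $S$ we put $\bar\tau_S=\mathbb E\tau_S$. With $f_0(u)=(1+u^2)^{-1/2}$, eq. (4) gives

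$$\langle f_0,V_g\varphi\rangle=\int\frac{\varphi(u)}{\|g(u,1)\|}\,du. \tag{5}$$

Finally, let $\zeta$ be the survival probability, and set

$$c_*=c(1-\zeta),\qquad \theta=1-c_*.$$

Since $c_*e^{-c_*}=ce^{-c}$, we have $\kappa(c-1)\le\theta\le C(c-1)$. The numbers of children with infinite and with finite subtrees are independent Poisson variables of means $c\zeta$ and $c_*$. The finite subtrees are Poisson($c_*$) trees. We denote by $D$ the admittance $A$ of such a tree.

## III. Results

Assume (H). There are constants $0<a_-<a_+<\infty$, depending only on $p$ and $c_1$, such that the following three theorems hold for all $1<c\le c_1$ with

$$\lambda_\pm=a_\pm(c-1)^3.$$

### A. The infinite tree

**Theorem 1.** *Almost surely on survival, the spectrum of $L$ on $\mathbb T$ is purely absolutely continuous in $(-\lambda_-,\lambda_-)$, where $\mu_o$ has an almost everywhere positive density. It is pure point in $\{|\lambda|>\lambda_+\}$.*

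Since $c_1$ is arbitrary, both phases exist for every $c>1$. For $c\le1$ the tree is finite, so the threshold for extended states is exactly $c=1$. The theorem covers Gaussian weights of large positive mean. Thus there are extended unstable modes ($\lambda<0$) even when negative weights are very rare.

### B. Finite matrices

**Theorem 2.** *Let $J$ be a compact interval of positive length. The expected number of $\lambda_j$ in $J$ is of order $N$.*

*(a) If $J\subset(-\lambda_-,\lambda_-)$, then*
$$\lim_{N\to\infty}\frac1N\,\mathbb E\sum_{\lambda_j\in J}Y(\psi_j)=0.$$

*(b) If $J\subset\{|\lambda|>\lambda_+\}$, then*
$$\lim_{R\to\infty}\limsup_{N\to\infty}\frac1N\,\mathbb E\,\#\{j:\lambda_j\in J,\ \xi(\psi_j)>R\}=0.$$

The cavity calculation of the IPR sends $N\to\infty$ before $\eta\to0$, whereas individual eigenvectors correspond to the opposite order. The two agree in both phases.

**Theorem 3.** *Let $f$ be continuous, with compact support disjoint from $\{\lambda_-\le|\lambda|\le\lambda_+\}$. Then*

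$$\lim_{N\to\infty}\frac1N\,\mathbb E\sum_jf(\lambda_j)Y(\psi_j)=\lim_{\eta\downarrow0}\lim_{N\to\infty}\frac{\eta}{\pi N}\int f(\lambda)\,\mathbb E\sum_{x\in\mathcal C_N}|G(x,x;\lambda-i\eta)|^2\,d\lambda. \tag{6}$$

*For $f\ge0$, the common value is zero exactly when $f$ vanishes on $\{|\lambda|>\lambda_+\}$.*

### C. Origin of the exponent

The following picture guides the proofs. Near $c=1$ the infinite paths of the tree branch once every $\theta^{-1}$ steps. A segment between branch points has resistance of order $\theta^{-1}$, and carries about $\theta^{-2}$ vertices in finite branches. Each vertex leaks current with admittance $-\lambda$. The relevant parameter is therefore $\lambda/\theta^3$.

When this parameter is small, current is conserved along the infinite paths. The currents entering the branches at a junction can have opposite signs, so the sum of their absolute values grows with the depth. This growth produces resonances. When the parameter is large, the finite branches damp the wave at a rate of order at least $\min(1,|\lambda|^{1/3})$ per step. That rate exceeds the growth rate $\log c$ of the tree.

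## IV. Conclusion

For Laplacians with weights satisfying (H), the extended phase appears at the percolation threshold and opens around zero with exponent 3. Outside the band $\lambda_-\le|\lambda|\le\lambda_+$, the cavity method gives the IPR of the actual eigenvectors.

We have not shown that the band contains a single mobility edge on each side of zero, and (6) remains open there. Theorem 2(a) shows that the IPR vanishes, but not that it is of order $1/N$. Constant weights do not satisfy (H) and are not covered.

## Appendix A: Spectral criteria on the tree

We first prove essential self-adjointness by a cutset argument, as in [20]. Call a vertex light if the squared weights of the edges to its children sum to at most $M$. For large $M$, the branching process in which light vertices have no children is subcritical. So for each $n$ there is a finite subtree $\mathbb T_n$, containing the first $n$ generations, such that every edge leaving it starts at a light vertex of depth at least $n$. If $\psi\in\ell^2$ and $L\psi=\pm i\psi$, Green's identity and Cauchy–Schwarz give

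$$\sum_{x\in\mathbb T_n}|\psi(x)|^2\le\sqrt M\sum_{d(o,x)\ge n}|\psi(x)|^2\to0.$$

Hence $\psi=0$.

We use three standard facts [21] about the spectral measure $\mu^K$ of a vector $b$ for $L_0+Kbb^T$.

- (R1) The average $\int\mu^K\,dK$ is Lebesgue measure.
- (R2) For $K\ne0$, the singular part of $\mu^K$ is carried by the set where the Stieltjes transform of $\mu^0$ has a real boundary value.
- (R3) If $\int(x-\lambda)^{-2}d\mu^0(x)<\infty$ for a.e. $\lambda$ in an interval, then $\mu^K$ is pure point there for a.e. $K$.

**Lemma 1.** *Let $J$ be an open interval. The following conclusions hold almost surely on survival.*

*(i) If, for a.e. $\lambda\in J$, $\operatorname{Im}A_o(\lambda-i0)>0$ a.s. on survival, then the spectrum in $J$ is purely absolutely continuous.*

*(ii) If, for a.e. $\lambda\in J$, $\int(x-\lambda)^{-2}d\mu_o(x)<\infty$ a.s., then the spectrum in $J$ is pure point.*

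*(iii) Every eigenvalue is simple.*

*Proof.* Under the Palm measure of an edge $e$ at the root, the two sides of $e$ are independent copies of $\mathbb T$, independent of $K_e$. Let $L^{(e)}$ be the Laplacian without $e$. The spectral measure of $b_e$ for $L^{(e)}$ is the sum of the two root measures.

In case (i), if one side is infinite, the set in (R2) is Lebesgue-null in $J$ and does not depend on $K_e$. By (R1), the spectral measure of $b_e$ for $L$ is a.s. absolutely continuous in $J$. In case (ii) it is a.s. pure point in $J$, by (R3). In all cases (R1) shows that it a.s. charges no eigenvalue of $L^{(e)}$.

By unimodularity [22, Lemma 2.3], these statements hold for all edges at once. On an infinite tree the vectors $b_e$ span a dense subspace, which gives (i) and (ii). An eigenspace of dimension at least two would contain, for some $e$, one vector not orthogonal to $b_e$ and one nonzero vector orthogonal to it. The latter is an eigenvector of $L^{(e)}$, a contradiction. ∎

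## Appendix B: Extended states

### 1. Segments between branch points

Let $X=B_w/\theta$, conditioned on the subtree of $w$ being infinite. Follow the unique infinite line of descent until it branches. Then (3) gives

$$X=M\cdot(X_1+\dots+X_Z),\qquad M=\prod_{j=1}^{\ell}\mathsf R(\theta r_j)\,\mathsf S(D_j/\theta). \tag{7}$$

Here $\mathbb P(\ell>j)=c_*^j$, and $Z$ is Poisson($c\zeta$) conditioned to be at least 2. The $X_i$, $r_j$ and $D_j$ are copies of $X$, $r$ and $D$. All these variables are independent.

**Lemma 2.** *Take a sequence of parameters with $c\to c_\infty\in[1,c_1]$, $\eta>0$ and $z/\theta^3\to0$. Then $M$ converges in law to $\mathsf R(R)$. The density of $R$ is in $L^2$ and is bounded below by a positive multiple of $(1+u^2)^{-1}$.*

*Proof.* For $0<t\le1$ let $F(x)=\min(|x|,t)$. We claim that there is $C_0\ge1$ such that

$$\mathbb E\,F\Big(\frac{x}{1+rx}\Big)\le(1+C_0t)F(x)\qquad(x\in\mathbb C). \tag{8}$$

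Only the case $|x|<t$ and $\alpha=\operatorname{Re}x\ne0$ needs proof. We use $|1+rx|\ge|1+u|$ with $u=r\alpha$. On $|u|\le\frac12$ we have $(1+u)^{-1}\le1-u+2u^2$, so by (2) this event contributes at most $|x|(1+C|\alpha|)$. The density of $u$ is at most $C|\alpha|/u^2$, so the complement contributes at most

$$C|\alpha||x|\big(1+\log(t/|x|)\big)\le Ct|x|.$$

This proves (8).

Since $F$ is subadditive, (3) and (8) give $\mathbb EF(D)\le|z|+(1-\theta)(1+C_0t)\,\mathbb EF(D)$. With $t=\theta/(2C_0)$ we obtain $\mathbb EF(D)\le2|z|/\theta$. As $\mathbb E\ell=1/\theta$,

$$\mathbb E\sum_{j\le\ell}\min\Big(\frac{|D_j|}{\theta},\frac1{2C_0}\Big)\le\frac{2|z|}{\theta^3}\to0.$$

Thus $\sum_{j\le\ell}|D_j|/\theta\to0$ in probability.

Put $R_j=\theta(r_1+\dots+r_j)$. Truncation, (2) and Kolmogorov's inequality show that $\max_{j\le\ell}|R_j|$ is tight. Now

$$M=\Big[\prod_{j\le\ell}\mathsf R(R_j)\,\mathsf S(D_j/\theta)\,\mathsf R(-R_j)\Big]\mathsf R(R_\ell).$$

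The $j$th factor in the bracket differs from the identity by at most $(1+|R_j|)^2|D_j|/\theta$. So the bracket tends to the identity in probability, and it remains to find the limit of $R_\ell$.

If $c_\infty>1$, the limit is a scaled geometric sum of copies of $r$. Its density is bounded, and the term $\ell=2$ gives the lower bound.

If $c_\infty=1$, we use the expansion $\mathbb Ee^{iur}=1-\pi p(0)|u|+i\beta u+o(u)$, where $\beta=\int_0^\infty(p(k)-p(-k))\,dk/k$. It follows from (H) by dominated convergence. The characteristic function of $R_\ell$ then tends to $(1+\pi p(0)|u|-i\beta u)^{-1}$. This function is in $L^2$, and the corresponding law is a mixture of Cauchy laws. ∎

### 2. The current sum rule

**Lemma 3.** *Let $R$ be as in Lemma 2, and let $Z\ge2$ have finite mean $m$. Suppose that a real variable $X$ with a density satisfies, in law,*

$$\frac1X=R+\frac1{X_1+\dots+X_Z}. \tag{9}$$

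*Let $S$ be a sum of $\hat Z-1$ independent copies of $X$, where $\hat Z$ is size-biased. Let $g_1,g_2,\dots$ be independent copies of $\mathsf R(R)\mathsf S(S)$, with $R$ and $S$ independent. Then*

$$m^n\inf_{v\in\mathbb R^2,\ \|v\|=1}\mathbb P\big(\|g_1\cdots g_nv\|<\tfrac12\big)\longrightarrow\infty.$$

*Proof.* Constants here may depend on the given laws. By (9), the density $\varphi$ of $1/X$ is in $L^2$. A lower bound of the form $\kappa/(1+u^2)$ survives both convolution and inversion of the variable. It therefore holds for the densities of $1/X$, $X$ and $S$.

*Step 1: the transfer operator.* The operator $\mathcal K=\mathbb EV_{g_1}=\bar\tau_RU\bar\tau_SU$ has a strictly positive kernel. It is also compact. To see this, approximate the two densities in $L^1$ by bounded functions supported in $[-l,l]$, $l\ge1$. This approximates $\bar\tau_RU\bar\tau_S$ in norm by an operator whose kernel is at most a constant times

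$$\int\mathbf 1\{|x-y|\le l,\ |x'-1/y|\le l\}\,\frac{dy}{|y|}.$$

This expression is symmetric in $x,x'$ and bounded on $[-2l,2l]^2$. For $|x|>2l$ it is $O(1/|x|)$, and it vanishes unless $|x'|\le2l$. So it is square integrable.

By Jentzsch's theorem [23, Theorem V.6.6], the spectral radius $\varrho>0$ of $\mathcal K$ is a simple eigenvalue with strictly positive left and right eigenfunctions, and the rest of the spectrum has smaller modulus. In particular $\varrho^{-n}\langle f_0,\mathcal K^nf_0\rangle$ has a positive limit.

*Step 2: $m\varrho>1$.* Let $\phi\in L^2$ be the positive left eigenfunction. By (4),

$$\varrho\langle\phi,\varphi\rangle=\mathbb E\Big[\Big|\frac{X}{X+S}\Big|\,\phi\Big(R+\frac1{X+S}\Big)\Big]<\infty.$$

Put $\Sigma=X_1+\dots+X_Z$. The fractions $X_i/\Sigma$ of the current sum to one. Hence (9) and size-biasing give

$$\langle\phi,\varphi\rangle=\mathbb E\sum_{i\le Z}\frac{X_i}{\Sigma}\,\phi\Big(R+\frac1\Sigma\Big)=m\,\mathbb E\Big[\frac{X}{X+S}\,\phi\Big(R+\frac1{X+S}\Big)\Big].$$

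The ratio $X/(X+S)$ is negative with positive probability. Comparing the two formulas gives $m\varrho>1$.

*Step 3: the norm of the product.* By (5) and the singular value decomposition, for every $0<\sigma<1$,

$$\langle f_0,V_gf_0\rangle=\int_0^\pi\frac{d\vartheta}{\sqrt{\|g\|^2\sin^2\vartheta+\|g\|^{-2}\cos^2\vartheta}}\le C_\sigma\|g\|^{-\sigma}.$$

Jensen's inequality and Step 1 then give $\mathbb E\|g_1\cdots g_n\|^{-1}\ge\kappa_\sigma\varrho^{n/\sigma}$. Choose $\sigma$ so that $m\varrho^{1/\sigma}>1$. Then

$$m^n\,\mathbb E\|g_1\cdots g_n\|^{-1}\to\infty. \tag{10}$$

*Step 4: resonance.* Any nonzero $v$ can be sent to any nonzero $w$ by a product $\mathsf R(R_1)\mathsf S(S_1)\mathsf R(R_2)\mathsf S(S_2)$. First choose $S_2$ to make the current nonzero. Next choose $R_2$ to make the voltage nonzero, and equal to that of $w$ if $w$ has zero current. Then $S_1$ and $R_1$ fix the final current and voltage.

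At these parameters the derivative with respect to $(R_2,S_1)$ is invertible. The densities of $R$ and $S$ are locally bounded below. By the inverse function theorem and compactness, the law of $g_1g_2v$ therefore dominates $\kappa$ times Lebesgue measure on $\frac18\le\|w\|\le\frac14$, uniformly in unit vectors $v$.

Fix $g\in SL_2(\mathbb R)$. If $w$ is in this annulus, within an angle $1/\|g\|$ of the direction most contracted by $g$, then $\|gw\|\le\sqrt2/4$. Hence $\mathbb P(\|g\,g_1g_2v\|<\frac12)\ge\kappa/\|g\|$. Together with (10), this proves the lemma. ∎

### 3. Instability of real solutions

Put $H(x)=\operatorname{Im}x/(1+|x|^2)$. This is the power of the unit vector $v(x)$ proportional to $(1,x)$. For the matrices $g$ generated by (7), monotonicity of the power gives

$$H(g\cdot x)\ge H(x)/\|gv(x)\|^2. \tag{11}$$

**Lemma 4.** *Along a sequence as in Lemma 2, $H(X)$ does not tend to zero in probability.*

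*Proof.* Suppose that it does. Pass to a subsequence along which $X$ and $\Sigma=X_1+\dots+X_Z$ converge in law on the Riemann sphere. The variable $Z$ also converges, with bounded moments.

The limits satisfy $1/X=R+1/\Sigma$, with $R$ independent of $\Sigma$. Since $R$ has a density, the limiting $X$ is finite. It is therefore real and solves (9). It vanishes when $\Sigma=0$, and has a density given $\Sigma\ne0$. Its mass $q_0$ at zero thus satisfies $q_0=\mathbb Eq_0^Z\le q_0^2$, so $q_0$ is 0 or 1. We now return to the variables along the sequence, for which $\operatorname{Im}X>0$.

*Case $q_0=1$.* Here $M(1,\Sigma)\to(1,0)$ in probability. Monotonicity of the power gives $\operatorname{Im}X\ge(1-o(1))\sum_i\operatorname{Im}X_i$, where $o(1)$ tends to zero in probability. After four iterations the sum contains at least 16 independent copies. Let $y>0$ be a median of $\operatorname{Im}X$. With probability above $0.99$, at least three of these copies are at least $y$. Eventually $\mathbb P(\operatorname{Im}X>y)>0.9$, a contradiction.

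*Case $q_0=0$.* Fix $n$ such that the quantity in Lemma 3 exceeds 4. Iterate (7) for $n$ generations. Each vertex $x$ of generation $n$ carries an independent copy $X_x$, and $X=g_x\cdot X_x$ with $g_x$ independent of $X_x$.

By size-biasing, the expectation of a sum over $x$ is $(\mathbb EZ)^n$ times the expectation for a single matrix $g$. This matrix is a product of $n$ independent factors $M\mathsf S(S)$, and it converges in law to $g_1\cdots g_n$. A complex unit vector with zero power is a multiple of a real vector. Compactness and the portmanteau theorem therefore give $y_0>0$ such that, eventually,

$$(\mathbb EZ)^n\,\mathbb P\big(\|gv(x)\|<\tfrac12\big)\ge3\qquad\text{whenever }0\le H(x)\le y_0. \tag{12}$$

Fix a small $q>0$, and choose $y>0$ with $\mathbb P(H(X)>y)\le q\le\mathbb P(H(X)\ge y)$. Mark $x$ if $H(X_x)>y$, and break ties by independent randomization so that each vertex is marked with probability exactly $q$. Call $x$ successful if it is marked, $H(X_x)\le y_0$ and $\|g_xv(X_x)\|<\frac12$.

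By (11), one successful vertex forces $H(X)\ge4y$. By (12), the expected number of successful vertices is at least $3q-o(1)$. The expected number of marked pairs is at most $C_nq^2$. Bonferroni's inequality gives

$$q\ge\mathbb P(H(X)>y)\ge3q-C_nq^2-o(1),$$

which is false for $q<1/C_n$. ∎

*Proof of the first part of Theorem 1.* Fix $c$. For a.e. $\lambda$, all $A_v$ and $B_v$ a.s. have finite nonzero boundary values. At such $\lambda$, eq. (3) shows that $A_o$ is real exactly when $A_w$ is real for every child $w$. The probability $q$ of this event solves $q=e^{-c(1-q)}$, and finite trees give real values. So either $A_o$ is a.s. real, or $\operatorname{Im}A_o>0$ a.s. on survival.

Suppose that the first alternative occurred along a sequence of such pairs $(c,\lambda)$ with $\lambda/\theta^3\to0$. Choosing $\eta$ small enough at each step, and passing to a subsequence, we would contradict Lemma 4. Hence there is $a_->0$ such that the second alternative holds for all $c\in(1,c_1]$ and a.e. $|\lambda|<a_-(c-1)^3$. The density of $\mu_o$ is then a.e. positive there, and Lemma 1(i) applies. ∎

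## Appendix C: Localized states

For fixed real $\lambda\ne0$, the Green function of a finite graph a.s. exists and has nonzero diagonal entries. Indeed, the relevant determinants are polynomials in the weights that do not vanish when all weights are zero.

### 1. Damping by finite branches

The first lemma is a version of the classical ping-pong argument for two shears. Primes denote independent copies.

**Lemma 5.** *Let $r$ and $S$ be real random variables, let $t>0$, and put*

$$q=\min\Big\{\mathbb E\min\big(1,(S-S')^2/t^2\big),\ \mathbb E\min\big(1,t^2(r-r')^2\big)\Big\}.$$

*Then $\|\bar\tau_rU\bar\tau_S\|^2\le(1+q/144)^{-1}$.*

*Proof.* By telescoping over translates, the integral of $f^2$ over an interval of length at most $|s|$ is at most $\int|f^2-(\tau_sf)^2|\le2\|f\|\,\|\tau_sf-f\|$. The interval $[-t,t]$ is covered by at most $3\max(1,t/|s|)$ such intervals. Therefore

$$\|\tau_sf-f\|^2\ge\frac{\min(1,s^2/t^2)}{36\|f\|^2}\Big(\int_{-t}^tf^2\Big)^2. \tag{13}$$

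Take $\|f\|=1$ and $\varphi=\bar\tau_Sf$. Let $\alpha$ be the fraction of $\|\varphi\|^2$ in $[-t,t]$. Since $\bar\tau_S$ is a contraction that commutes with translations,

$$1-\|\varphi\|^2=\tfrac12\mathbb E\|\tau_{S-S'}f-f\|^2\ge\tfrac12\mathbb E\|\tau_{S-S'}\varphi-\varphi\|^2\ge q\alpha^2\|\varphi\|^2/72.$$

The function $U\varphi$ has the fraction $1-\alpha$ of its squared norm in $[-1/t,1/t]$. So (13) also gives

$$\|\varphi\|^2-\|\bar\tau_rU\varphi\|^2\ge q(1-\alpha)^2\|\varphi\|^2/72.$$

Add the two inequalities and use $\|\varphi\|\ge\|\bar\tau_rU\varphi\|$. ∎

**Lemma 6.** *There are $t_0\in(0,1)$ and $\kappa>0$ with the following property. Let $z=\lambda$ be real, with $\theta\le t:=|\lambda|^{1/3}\le t_0$. Then the admittance $B=D/(1+rD)$ of a finite branch satisfies*

$$Q:=\mathbb E\min(1,B^2/t^2)\ge\kappa t.$$

*Proof.* Otherwise there is a sequence with $\theta\le t\to0$ and $Q=o(t)$. We test (3) against

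$$\chi(x)=\frac{-i/t}{1/x-i/t}=\int_0^\infty e^{-u}\big(1-e^{iux/t}\big)\,du.$$

For real $x$, the function $|\chi(x)|=|x|/\sqrt{t^2+x^2}$ is subadditive. Write $D=\Sigma-\lambda$, where $\Sigma$ is a sum of Poisson($c_*$) many copies of $B$. Then $\mathbb E|\chi(\Sigma)|^2\le CQ$, and $\mathbb E|\chi(D)|^2\le C(Q+t^4)=o(t)$.

By (H), the Stieltjes transform of $p$ is bounded. So for non-real $w$,

$$\Big|\mathbb E\frac1{r+w}-\frac1w\Big|=\frac1{|w|^2}\Big|\mathbb E\frac1{K+1/w}\Big|\le\frac C{|w|^2}.$$

Taking $w=1/D-i/t$ gives

$$|\mathbb E\chi(B)-\mathbb E\chi(D)|\le Ct\,\mathbb E|\chi(D)|^2=o(t^2).$$

Also $\chi'=-(i/t)(1-\chi)^2$ and $|\chi''|\le2/t^2$, so Taylor's formula gives

$$\mathbb E\chi(D)=\mathbb E\chi(\Sigma)+i\lambda/t+o(t^2).$$

Put $h(u)=\mathbb E(1-e^{iuB/t})$, so that $\mathbb Ee^{iu\Sigma/t}=e^{-c_*h(u)}$. The last two estimates combine to

$$\int_0^\infty e^{-u}\big[\theta h+e^{-c_*h}-1+c_*h\big]\,du=\frac{i\lambda}t+o(t^2). \tag{14}$$

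Write $c_*h=\alpha+i\beta$, and use the norm of $L^2(e^{-u}du)$. We have $0\le\alpha\le\min(2,(2+u^2)Q)$ and $|\beta|\le1$. In particular $\|\alpha\|=o(t)$. The real part of the bracket in (14) is

$$\theta\operatorname{Re}h+(e^{-\alpha}-1+\alpha)-e^{-\alpha}(1-\cos\beta).$$

The first two terms integrate to $o(t^2)$. By (14), so does the third, and hence $\|\beta\|=o(t)$.

Thus $\|h\|=o(t)$, and the left side of (14) is $O(\theta\|h\|+\|h\|^2)=o(t^2)$. This contradicts $|\lambda|/t=t^2$. ∎

At real $\lambda$, let $S^{(k)}$ be the sum of $B_w$ over those children $w$ of the root whose subtrees have height less than $k$.

**Corollary 7.** *There are $\varepsilon_0,a_0>0$ such that, if $c-1\le\varepsilon_0$ and $|\lambda|\ge a_0(c-1)^3$, then for some $k\ge1$*

$$\gamma:=\|\bar\tau_rU\bar\tau_{S^{(k)}}\|<c^{-24}.$$

*Proof.* Put $t=\min(|\lambda|^{1/3},t_0)$ and $\varepsilon_0=t_0a_0^{-1/3}$. For large $a_0$ we have $t\ge a_0^{1/3}(c-1)\ge\theta$. The event $\{|r|\ge2/t,\ |r'|\le1\}$ shows that the second expectation in Lemma 5 is at least $\kappa t$.

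The variable $S^{(k)}$ is compound Poisson with rate at most one. Restrict to the event that it and its copy have exactly one summand in total. This bounds the first expectation in Lemma 5 below by

$$2e^{-2}c\;\mathbb E\big[\min(1,B_w^2/t^2);\ \text{the subtree of }w\text{ has height}<k\big].$$

As $k\to\infty$ this tends to $2e^{-2}c_*Q$. If $|\lambda|\le t_0^3$, Lemma 6 bounds it below by $\kappa t$. If $|\lambda|>t_0^3$, the leaves already give such a bound, since a leaf has $|B_w|\ge\frac12\min(|K|,|\lambda|)$. Lemma 5 now yields $\gamma\le1-\kappa t$, which is less than $c^{-24}$ when $a_0$ is large. ∎

### 2. A finite-volume criterion

For edges $e,e'$ of a finite graph, define

$$T_{ee'}=K_e\delta_{ee'}-K_eK_{e'}\langle b_e,Gb_{e'}\rangle.$$

We need the usual a priori bounds [16]. For $z\ne0$ and $\eta\ge0$,

$$\mathbb E\big[|T_{ee'}|^{1/5}\bigm|\text{all weights but }K_e,K_{e'}\big]\le C, \tag{15}$$

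$$\mathbb E|G(x,y)|^{1/5}\le C(1+|z|^{-1})(1+\deg x)(1+\deg y). \tag{16}$$

To prove (15), take $\eta>0$; Fatou's lemma then covers $\eta=0$. A diagonal element $\langle b_e,Gb_e\rangle$ has the form $1/(K_e+w)$, with $w$ independent of $K_e$. Its moment of order $2/5$ is bounded because $p$ is bounded.

For $e\ne e'$, the $2\times2$ matrix of these elements is the inverse of $\begin{pmatrix}\alpha&\beta\\ \beta&\alpha'\end{pmatrix}$, where $\alpha-K_e$, $\alpha'-K_{e'}$ and $\beta$ do not depend on the two weights. If $\max(|\alpha|,|\alpha'|)\ge|\beta|/2$, the off-diagonal element is at most twice a diagonal one. Otherwise it is at most $1/|\alpha|$. So its moment of order $2/5$ is also bounded.

Cauchy–Schwarz and $\mathbb E|K|^{4/5}<\infty$ now give (15). Then (16) follows from $G=-z^{-1}-z^{-2}\sum_{e,e'}T_{ee'}b_eb_{e'}^T$.

Fix $s=1/12$. Let $\Lambda$ be the subgraph induced on the ball of radius $n\ge0$ around $o$. Let $\partial\Lambda$ be the set of vertices at distance exactly $n$, and let $G_\Lambda$ be the Green function of the Laplacian of $\Lambda$. Put

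$$\Xi_n=(1+|\partial\Lambda|)\sum_{u\in\partial\Lambda}|G_\Lambda(o,u)|^s.$$

The next lemma adapts the finite-volume method of [17] to the random graph.

**Lemma 8.** *There is $\kappa_0=\kappa_0(p,c_1)>0$ with the following property. Suppose that $\mathbb E\Xi_n<\kappa_0$ on $\mathbb T$, at a real $\lambda\ne0$ and for some $n$. Then on the finite graph*

$$\mathbb E\sum_y\big(1+d(o,y)\big)\,|G(o,y;\lambda-i\eta)|^s \tag{17}$$

*is bounded uniformly for large $N$ and small $\eta\ge0$. The sum runs over the component of $o$.*

*Proof.* Let $\Gamma_{N'}$ be the expectation (17) for the graph on $N'\le N$ vertices with edge probability $c/N$, with the weight $1+d$ replaced by $1+d/(n+1)$. In this proof $C'$ may depend on $n$ and $\lambda$. By (16), $\Gamma_{N'}\le C'N^2$, and the vertices $y\in\Lambda$ contribute at most $C'$.

Let $G_{\rm out}$ be the Green function of the Laplacian of the subgraph induced outside $\Lambda$. For $y\notin\Lambda$, two applications of the resolvent identity give

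$$|G(o,y)|\le\sum_{e,e'}|G_\Lambda(o,e_{\rm in})|\,|T_{ee'}|\,|G_{\rm out}(e'_{\rm out},y)|.$$

Here $e,e'$ run over the edges leaving $\Lambda$, and the subscripts indicate their inner and outer endpoints. Only $T_{ee'}$ depends on the weights of these edges, so (15) applies.

Given $\Lambda$, the outside graph belongs to the same ensemble, with $N'-|\Lambda|$ vertices. The edges between it and $\partial\Lambda$ are independently present with probability $c/N$. Moving the origin from $e'_{\rm out}$ to $o$ multiplies the distance weight by at most 2. Consequently

$$\Gamma_{N'}\le C'+C_1\,\mathbb E\big[\Xi_n\,\Gamma_{N'-|\Lambda|}\big],$$

where $C_1$ depends only on $p$ and $c_1$. Set $\kappa_0=1/(2C_1)$.

All moments of $|\Lambda|$ are bounded, and (16) bounds the second moment of $\Xi_n$. By local convergence and uniform integrability, $\mathbb E\Xi_n\le\kappa_0$ when $N'\ge N-\sqrt N$, $N$ is large and $\eta$ is small. The same moment bounds show that the event $|\Lambda|>N^{1/4}$ contributes $o(1)$.

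Let $\bar\Gamma_i$ be the maximum of $\Gamma_{N'}$ over $N-iN^{1/4}\le N'\le N$. We have shown that $\bar\Gamma_i\le C'+\frac12\bar\Gamma_{i+1}$ for $i\le N^{1/4}$. Iterating, and using $\bar\Gamma_i\le C'N^2$ at the last step, bounds $\Gamma_N$. ∎

### 3. Verification of the criterion

Since $\Xi_0=2|\lambda|^{-s}$, the criterion holds for $|\lambda|>\lambda_0(p,c_1)$ and all $c\le c_1$.

Now take $c,\lambda,k$ as in Corollary 7, and let constants depend on them. By the Poisson many-to-one formula, the expectation of a sum over $u\in\partial\Lambda$ is $c^n$ times an expectation for one path $o=u_0,\dots,u_n=u$. The vertices of this path carry independent Poisson families of side trees, cut off at depth $n$.

Let $S_j$ be $-\lambda$ plus the admittances of the side branches at $u_j$. Then

$$\big(G_\Lambda(o,o),1\big)=-\lambda\,G_\Lambda(o,u)\;\mathsf S(S_0)\mathsf R(r_1)\mathsf S(S_1)\cdots\mathsf R(r_{n-1})\mathsf S(S_{n-1})\,\big(r_n-1/\lambda,\,1\big).$$

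Let $\varphi\in L^2$ be the density of $r-1/\lambda$. By (5),

$$\mathbb E\frac{|G_\Lambda(o,u)|}{\sqrt{1+G_\Lambda(o,o)^2}}=\frac1{|\lambda|}\Big\langle f_0,\ U\bar\tau_{S_0}U\prod_{j=1}^{n-1}\big(\bar\tau_rU\bar\tau_{S_j}U\big)\,\varphi\Big\rangle.$$

For $j\le n-k$, side trees of height less than $k$ are unaffected by the cutoff. So $S_j$ is a copy of $S^{(k)}$ plus an independent real variable, and the $j$th factor has norm at most $\gamma$. The other factors are contractions. The expectation is therefore at most $C\gamma^n$.

By (16), $\mathbb E(1+G_\Lambda(o,o)^2)^{1/10}\le C$. Hölder's inequality gives $\mathbb E|G_\Lambda(o,u)|^{1/6}\le C\gamma^{n/6}$. On $\mathbb T$ we have $\mathbb E(1+|\partial\Lambda|)^3\le Cc^{3n}$. By Cauchy–Schwarz,

$$(\mathbb E\Xi_n)^2\le\mathbb E(1+|\partial\Lambda|)^3\;\mathbb E\sum_{u\in\partial\Lambda}|G_\Lambda(o,u)|^{1/6}\le C\,(c^{24}\gamma)^{n/6}\to0.$$

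Choose $a_+>\max(a_-,a_0,\lambda_0\varepsilon_0^{-3})$. Then (17) is bounded at each $|\lambda|>\lambda_+$, for every $c\in(1,c_1]$.

*Proof of the second part of Theorem 1.* Fix $|\lambda|>\lambda_+$. Local convergence and Fatou's lemma bound $\mathbb E\sum_y|G(o,y;z)|^s$ on $\mathbb T$, uniformly for small $\eta>0$. Moreover,

$$\int\frac{d\mu_o(x)}{|x-z|^2}=\sum_y|G(o,y;z)|^2\le\Big(\sum_y|G(o,y;z)|^s\Big)^{2/s}.$$

Monotone convergence as $\eta\downarrow0$ gives the hypothesis of Lemma 1(ii). ∎

## Appendix D: Eigenvectors and the cavity formula for the IPR

### 1. Every interval contains eigenvalues

Let $J$ be an open interval and $\lambda\in J$. With positive probability the root has exactly two children, of the following kind. One is a leaf $w$, with edge weight close to $\lambda/2$. The other has an infinite subtree and an edge weight close to zero.

On this event $(\delta_o-\delta_w)/\sqrt2$ is an approximate eigenvector, so $\mu_o(J)>0$. Hence

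$$\mathbb E[\mu_o(J);|\mathbb T|=\infty]>0. \tag{18}$$

Local convergence gives the first assertion of Theorem 2.

### 2. Proof of Theorem 2(b)

Since $\lambda_j=\sum_eK_e\langle b_e,\psi_j\rangle^2$ and $J$ stays away from zero, every $\lambda_j\in J$ satisfies

$$1\le C_J\sum_e|K_e|\,\langle b_e,\psi_j\rangle^2.$$

Insert this inequality in the count of eigenvectors, and integrate the term of the edge $e$ over $K_e$.

Put $\phi_e=(L^{(e)}-\lambda)^{-1}b_e$. For all but finitely many values of $K_e$, an eigenvector $\psi$ not orthogonal to $b_e$ is proportional to $\phi_e$, and its eigenvalue solves $\langle b_e,\phi_e\rangle=-1/K_e$. Each $\lambda$ comes from at most one $K_e$, and $d\lambda=\langle b_e,\psi\rangle^2\,dK_e$. The function $|k|p(k)$ is bounded, and there are on average at most $cN/2$ edges. Therefore

$$\frac1N\,\mathbb E\,\#\{j:\lambda_j\in J,\ \xi(\psi_j)>R\}\le C_J\int_J\mathbb P\big(\xi(\phi_e/\|\phi_e\|)>R\big)\,d\lambda, \tag{19}$$

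where the edge $e=\{1,2\}$ is conditioned to be present.

The law of the graph without $e$ is within $c/N$ of the original ensemble in total variation. For each $\lambda\in J$, the bound on (17) shows that $\sum_y(1+d(1,y))|\phi_e(y)|$ is tight. The variable $1/\|\phi_e\|\le\frac12\|(L^{(e)}-\lambda)b_e\|$ is tight as well. So the integrand in (19) vanishes as $N\to\infty$ and then $R\to\infty$. It is bounded by one, and the claim follows. ∎

### 3. Proof of Theorems 2(a) and 3

We may assume that $f\ge0$, and that its support lies in the interior of a compact interval $J$ contained in one of the two phases. Put

$$\Pi(f)=\mathbb E\Big[\sum_\lambda f(\lambda)\,\mu_o(\{\lambda\})^2;\ |\mathbb T|=\infty\Big].$$

Wiener's theorem states that $\frac\eta\pi\int f(\lambda)|G(o,o;\lambda-i\eta)|^2d\lambda$ tends to $\sum_\lambda f(\lambda)\mu_o(\{\lambda\})^2$. The integral is bounded by $\|f\|_\infty$. By local convergence, the right side of (6) therefore equals $\Pi(f)$. Theorem 1 and (18) give the last assertion of Theorem 3.

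For the left side of (6), extend $\psi_j$ by zero outside $\mathcal C_N$ and consider

$$\mathbb E\sum_{i,j}f(\lambda_i)\Big(1-\frac{|\lambda_i-\lambda_j|}{\delta}\Big)_+\psi_i(o)^2\,\psi_j(o)^2. \tag{20}$$

This is the mean of a bounded continuous functional of $\mu_o$ on the event $o\in\mathcal C_N$. It tends to $\Pi(f)$ as $N\to\infty$ and then $\delta\to0$. Its diagonal part is $N^{-1}\mathbb E\sum_jf(\lambda_j)Y(\psi_j)$, and all its terms are nonnegative.

In the extended phase $\Pi(f)=0$. This proves (6) there, and also Theorem 2(a).

In the localized phase we must show that the terms $i\ne j$ vanish in the same limit. Call $\psi_j$ *near* if at least $9/10$ of its squared norm lies within distance $R$ of $o$. The eigenvectors with $\lambda_j\in J$ that are not near satisfy

$$\mathbb E\sum_{\text{not near}}\psi_j(o)^2\le\frac{10}N\,\mathbb E\sum_{\lambda_j\in J}\ \sum_{d(x,y)>R}\psi_j(x)^2\psi_j(y)^2.$$

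The inner sum is at most $\min(1,4\xi(\psi_j)/R)$. By Theorem 2(b), the contribution of these eigenvectors to (20) vanishes as $N\to\infty$ and then $R\to\infty$, uniformly for small $\delta$.

Finally, fix $R$. If two near eigenvectors have eigenvalues within $\delta$ of each other, then the measure $\sum_{d(o,y)\le R}\mu_y$ gives mass at least $9/5$ to a closed interval of length $\delta$. On the infinite tree, every atom of this measure is at most one, by Lemma 1(iii). By local convergence, the probability that such a pair exists tends to zero as $N\to\infty$ and then $\delta\to0$. The off-diagonal part of (20) thus vanishes, which proves (6). ∎
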